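# Active Learning with Geometric-Mean Disagreements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic active learning with a convex margin loss over the convex hull of $N$ hypotheses, the scenario of the IZOOM algorithm of Cortes et al. (2019a). We give an on-line algorithm, GMAL, that requests labels according to the geometric mean of the two slopes of the loss and shrinks its predictions to offset the variance of the importance weights. GMAL competes with the entire hull. Its guarantee is logarithmic in $N$ and contains no disagreement coefficient. For smooth strictly convex losses, the leading term depends on the comparator only through its scores on unlabeled data. We show that, for large $N$, this term is minimax optimal up to an absolute constant for every finitely supported distribution of scores. We also determine, for each such loss, the optimal dependence on the best-in-class loss $\beta$. Active learning needs a vanishing fraction of the passive labels as $\beta\to0$. For the logistic loss, that fraction is $\Theta(1/\log(1/\beta))$.

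## 1. Introduction

In many learning problems, inputs are cheap and labels are expensive. An *active learner* chooses which inputs to have labeled, and aims to reach a given accuracy with fewer labels than a passive learner, which labels a random sample. In the *pool setting* it sees all inputs before choosing. In the *on-line setting* it must decide as each input arrives. Our algorithm is on-line, and our lower bounds cover both settings.

Most general guarantees rest on disagreement among the surviving hypotheses (Cohn et al., 1994; Balcan et al., 2006). They involve the best-in-class loss $R^*$ and the disagreement coefficient $\theta$ (Hanneke, 2007), or a refinement of it (Zhang and Chaudhuri, 2014). The IWAL algorithm of Beygelzimer et al. (2009) extends this approach to bounded losses, and Cortes et al. (2019b) sharpened it with variance-sensitive confidence bounds. For the zero-one loss, Hanneke (2025) removed $\theta$ from the leading term. He showed that every VC class admits a saving over passive learning by a factor proportional to $R^*$.

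Cortes et al. (2019a) considered convex margin losses. Their IZOOM algorithm lowers the best-in-class loss by adding random convex combinations of surviving hypotheses. Its guarantee compares only with the combinations that happen to be drawn, and it depends on time-varying disagreement coefficients. It also involves the metric entropy of the hull, which can be linear in the number $N$ of hypotheses.

Other work on convex losses addresses different questions. Chaudhuri et al. (2015) and Hanneke and Yang (2019) assume a well-specified model, a condition that Ganju et al. (2025) weaken but do not remove. Analyses of margin and uncertainty sampling bound the number of mistakes (Cesa-Bianchi et al., 2006), assume separability, or carry an additive noise term (Raj and Bach, 2022; Haimovich et al., 2024). Selective sampling with experts competes with the best single expert (van der Hoeven et al., 2022; Castro et al., 2023). For a large convex hull and arbitrary labels, the best general rate we know of is the passive one, of order $\sqrt{R^*\log N/n}$ with $n$ labels for smooth losses (Srebro et al., 2010).

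We improve on this rate and find the optimal one. Write the loss as $f(yz)$, let $\omega(x)$ be the largest difference between two hypotheses at $x$, and let $h^*$ be the best predictor in the hull. For smooth strictly convex $f$, our algorithm GMAL has excess loss with leading term of order

$$
U\sqrt{\frac{\log N}{n}},\qquad U=\mathbb E_x\Big[\omega(x)\sqrt{f'(h^*(x))\,f'(-h^*(x))}\Big],
$$

whatever the distribution of the labels. The optimal passive rate has the root mean square of the same random variable in place of its mean $U$. We prove matching lower bounds, and deduce how the saving depends on $R^*$. The factor $R^*$ found by Hanneke (2025) carries over to convex hulls for heavy-tailed losses, whereas for the logistic loss the factor is $1/\log(1/R^*)$. For every loss allowed by IZOOM, smooth or not, GMAL also yields the IZOOM bounds against the whole hull and with $\theta$ removed.

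Several ingredients are borrowed. The update is exponentiated gradient (Kivinen and Warmuth, 1997), with importance weights as in label-efficient prediction (Cesa-Bianchi et al., 2005). Sampling in proportion to a standard deviation goes back to Neyman (1934); see Zrnic and Candès (2024) for a recent use. Input-dependent shrinkage appears in on-line regression (Vovk, 2001; Azoury and Warmuth, 2001; Jézéquel et al., 2020), and Foster et al. (2018) showed the value of improper prediction for the logistic loss. Paying for a variance term with the slack of a modified prediction is an idea of van der Hoeven (2020). Our new step is a shrinkage rule under which the net cost of importance weighting is the same for both labels. It allows Neyman allocation to use the model's own variance even when the model is wrong.

Section 2 fixes notation and Section 3 recalls the guarantee of IZOOM. Section 4 describes GMAL, Section 5 gives its guarantees, and Section 6 shows that they are optimal. All proofs are in Appendix A.

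## 2. Preliminaries

Examples $(x,y)\in\mathcal X\times\{-1,+1\}$ are drawn i.i.d. from an arbitrary distribution $\mathcal D$. The loss of a score $z$ is $f(yz)$, where $f\colon\mathbb R\to[0,\infty)$ is convex, non-increasing and 1-Lipschitz. We write $R(h)=\mathbb E[f(yh(x))]$.

The set $\mathcal H$ contains at most $N$ functions $\mathcal X\to[-M,M]$, where $N\ge2$. We let $h^*$ minimize $R$ over $\operatorname{conv}(\mathcal H)$ and put $R^*=R(h^*)$. The *width* of $\mathcal H$ at $x$ is

$$
\omega(x)=\max_{h,h'\in\mathcal H}|h(x)-h'(x)|.
$$

We let $W>0$ be a known upper bound on it, for instance $2M$.

If $f$ is given only on $[-M,M]$, we extend it by a constant on the right and with slope $-1$ on the left. Clipping a score to $[-M,M]$ then never increases the loss.

Let $S(u)=-\partial f(u)\subseteq[0,1]$ be the set of slopes at $u$. For $a\in S(u)$, the Bregman divergence is

$$
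B(v;u,a)=f(v)-f(u)+a(v-u)\ge0.
$$

We call $f$ *regular* if it is twice continuously differentiable with $f''>0$. In that case we put

$$
s=-f',\qquad \sigma(z)=\sqrt{s(z)s(-z)}.
$$

The logistic loss $f(u)=\log(1+e^{-u})$ is regular, with $\sigma(z)=1/(2\cosh(z/2))$.

An *$(n,T)$-learner* sees at most $T$ inputs, requests at most $n$ of their labels, and returns a real-valued predictor. The predictor need not lie in $\operatorname{conv}(\mathcal H)$. Passive learning is the case $T=n$.

## 3. Background on the IZOOM Algorithm

IZOOM assumes losses in $[0,1]$. It keeps a version space $\mathcal H_t\subseteq\operatorname{conv}(\mathcal H)$ and requests $y_t$ with probability

$$
p_t=\max_{h,h'\in\mathcal H_t}\max_y\big|f(yh(x_t))-f(yh'(x_t))\big|+\tfrac4T. \tag{1}
$$

Let $\mathcal L(h,h')=\mathbb E_x\max_y|f(yh(x))-f(yh'(x))|$ be the edge weights of the disagreement graph. Let $h_t^*$ be the best hypothesis generated by time $t$, let $R_t^*\ge R^*$ be its loss, and let $\theta_t\ge1$ be the disagreement coefficient of $\mathcal H_t$ around it. Let $h_t^{\mathrm Z}$ be the importance-weighted empirical minimizer. Finally, let $\mathcal N$ be the sup-norm covering number of $\operatorname{conv}(\mathcal H)$ at scale $1/T$, and put $\Delta_t=\sqrt{(2/t)\log(4T\mathcal N^2/\delta)}$.

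**Theorem 1** (Cortes et al., 2019a, Theorem 4). *With probability at least $1-\delta$, for all $t\le T$,*

$$
R(h_T^{\mathrm Z})\le R_T^*+\big(1+\mathcal L(h_T^{\mathrm Z},h_T^*)\big)\Delta_T+\tfrac4T(1+\Delta_T),
$$

$$
\mathbb E[p_{t+1}\mid\text{past}]\le2\theta_t\Big[2R_t^*+\max_{h\in\mathcal H_{t+1}}\big(2+\mathcal L(h,h_t^{\mathrm Z})+\mathcal L(h,h_t^*)\big)\Delta_t\Big]+\tfrac4T(1+4\theta_t+4\theta_t\Delta_t).
$$

Summed over rounds, the label bound is at least of order $R^*T+T\Delta_T$. By Bernstein's inequality, passive risk minimization over the cover already has excess loss $O(\Delta_T)$ with that many labels. A substantial improvement must therefore beat passive learning as well.

The covering number is a second weakness. For the coordinate functions on $\{-1,1\}^N$, the entropy $\log\mathcal N$ has order $N\log T$, so the bound is vacuous for large $N$.

## 4. Requesting Labels Using the Geometric Mean

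For two scores close to $z$, rule (1) multiplies their difference by roughly $\max\{s(z),s(-z)\}$. For the logistic loss this factor is at least $1/2$, however confident the scores are. We replace the maximum by the geometric mean, which decays exponentially in $|z|$.

The difficulty is that a confident score can be wrong. A large gradient is then divided by a small probability, and the variance is large. But those are also the rounds on which moving the score toward zero reduces the loss. We choose the amount of shrinkage so that the two effects cancel.

Fix $\delta\in(0,1)$ and a step size $0<\lambda\le1/W$. Put

$$
\Lambda=\log(2N^2/\delta),\qquad\kappa=\sqrt{\Lambda/n},
$$

and assume throughout that $n\ge2\Lambda$. For a width $\omega\in[0,W]$ and slopes $a,b\in[0,1]$, define

$$
r=\max\Big\{\lambda\omega,\ \frac{\kappa}{\sqrt{ab}+\kappa}\Big\}\in(0,1],\qquad
p=\frac{\lambda\omega}{r}=\min\Big\{1,\ \frac{\lambda\omega}{\kappa}\big(\sqrt{ab}+\kappa\big)\Big\}. \tag{2}
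$$

**Lemma 1.** *For every $z\in\mathbb R$ and $\omega\in[0,W]$, the system*

$$
\widehat z=z+2\omega r\,(a-b),\qquad a\in S(\widehat z),\qquad b\in S(-\widehat z) \tag{3}
$$

*has a solution $(\widehat z,a,b)$, which can be chosen measurably in $(z,\omega)$. The score $\widehat z$ lies between $0$ and $z$. For both $g=a$ and $g=-b$,*

$$
2\omega r\,g^2-g(\widehat z-z)=2\omega r\,ab. \tag{4}
$$

In (4), $g$ is the negative gradient of the loss under one of the two labels. The first term is the price of importance weighting, and the second is the first-order effect of shrinking. Their total does not depend on the label.

**Algorithm 1** GMAL$(\mathcal H,n,T,\delta,\lambda)$

1. Let $w_1$ be uniform on $\mathcal H$.
2. For $t=1,2,\dots$, until $T$ rounds are completed or $n$ labels have been requested:
   - Receive $x_t$. Set $z_t=\sum_hw_t(h)h(x_t)$ and $\omega_t=\omega(x_t)$.
   - Solve (3) for $(\widehat z_t,a_t,b_t)$, and compute $r_t$ and $p_t$ from (2).
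   - Draw $Q_t\sim\mathrm{Bernoulli}(p_t)$. If $Q_t=0$, keep $w_{t+1}=w_t$.
   - If $Q_t=1$, request $y_t$. Set $g_t=a_t$ if $y_t=+1$ and $g_t=-b_t$ otherwise. Update $w_{t+1}(h)\propto w_t(h)\exp\big(\lambda g_th(x_t)/p_t\big)$.
3. Let $\tau$ be the last round. Return $\widehat h=\frac1\tau\sum_{t\le\tau}\widehat h_t$, where $\widehat h_t$ maps $x$ to the shrunken score computed from $w_t$.

A round costs $O(N)$ operations and the solution of a one-dimensional fixed-point problem. The output is a weighted average of at most $n$ distinct predictors.

For the analysis, we define $g_t$ in the same way on rounds without a request. Let $\mathbb E_t$ denote expectation given rounds $1,\dots,t-1$, and put $B_t(h)=B(y_th(x_t);\,y_t\widehat z_t,\,|g_t|)$.

**Lemma 2.** *With probability at least $1-\delta$, both of the following hold.*

*(1) For all $h\in\operatorname{conv}(\mathcal H)$,*

$$
\sum_{t\le\tau}\big(R(\widehat h_t)-R(h)\big)\le\frac\Lambda\lambda+\sum_{t\le\tau}\mathbb E_t\big[2\omega_tr_ta_tb_t-B_t(h)\big].
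$$

*(2) If $n$ labels are requested, then $\sum_{t\le\tau}\mathbb E_t[p_t]\ge n/4$.*

## 5. Improved Guarantees over the Convex Hull

Lemma 2 involves the slopes at the learner's scores. The negative Bregman term lets us move them to the comparator's scores.

**Definition 1.** A measurable function $\varphi\ge0$ and a number $K>0$ form an *envelope* if, for all $u,v\in[-M,M]$, $a\in S(u)$ and $b\in S(-u)$,

$$
\sqrt{ab}\le\varphi(v)+\sqrt{K\,B(v;u,a)}.
$$

We then write

$$
U_\varphi(h)=\mathbb E\big[\omega(x)\varphi(yh(x))\big],\qquad V_\varphi(h)=\mathbb E\big[\omega(x)^2\varphi(yh(x))^2\big].
$$

**Lemma 3.** *The following pairs are envelopes.*

1. *For any $f$ and any $\gamma>0$: $\varphi(v)=\sqrt{(f(v-\gamma)-f(v))/\gamma}$ and $K=1/\gamma$.*
2. *For regular $f$: $\varphi=\sigma$ and a finite $K$ depending only on $f$ and $M$.*
3. *For the logistic loss: $\varphi=\sigma$ and $K=1$.*

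We can now state the main result.

**Theorem 2** (GMAL). *For every distribution $\mathcal D$, with probability at least $1-\delta$, the following holds for all $h\in\operatorname{conv}(\mathcal H)$ and all envelopes $(\varphi,K)$.*

*(1) With the default step size $\lambda=\kappa/(2W)$,*

$$
R(\widehat h)\le R(h)+\Big(6U_\varphi(h)+\frac{2Wn}{T}\Big)\sqrt{\frac\Lambda n}+(9KW^2+4W)\frac\Lambda n. \tag{5}
$$

*(2) With any step size $\lambda\le\min\{1/W,\,1/(8KW^2)\}$,*

$$
R(\widehat h)\le R(h)+6U_\varphi(h)\sqrt{\frac\Lambda n}+4\lambda V_\varphi(h)+\frac{\Lambda}{\lambda T}+(18KW^2+4W)\frac\Lambda n. \tag{6}
$$

The default step size requires no knowledge of $\mathcal D$ or of the envelope, and the term $n/T$ disappears when unlabeled data is plentiful. Tuning $\lambda$ in (6) gives the best use of a limited stream.

Since $\sigma$ is even, $U_\sigma(h)=\mathbb E_x[\omega(x)\sigma(h(x))]$ involves no labels. Like the disagreement graph, it can be estimated from unlabeled data.

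For example, take the logistic loss with $M\ge1$ and $W=2M$, and suppose $h^*(x)$ has density at most $A/M$. Since $\int\sigma=\pi$, we have $U_\sigma(h^*)\le2\pi A$. With a long enough stream, excess loss $\epsilon\le1$ then costs

$$
O\big(A^2\Lambda/\epsilon^2+M^2\Lambda/\epsilon\big)
$$

labels, under any noise. The leading term depends on neither $M$ nor $R^*$. For the hinge loss, the first envelope with $\gamma=1$ gives $U_\varphi(h)\le W\,\mathbb P(yh(x)<2)$. The leading term is then quadratic in the margin error.

The next corollary gives a direct comparison with Theorem 1 for all losses. Put $s_0=-f'(0^+)$. If $s_0=0$, the zero predictor is optimal and no labels are needed.

**Corollary 1.** *Let $s_0>0$. Run GMAL with the default step size on $\mathcal H\cup2\mathcal H$, with $W=4M$ and $\Lambda=\log(8N^2/\delta)$. With probability at least $1-\delta$,*

$$
R(\widehat h)\le R^*+C\Big(\sqrt{\frac{R^*\Lambda}{n}}+\frac\Lambda n+\frac{\sqrt{n\Lambda}}{T}\Big),
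$$

*where $C$ depends only on $f$ and $M$. In particular, if $T\ge2\Lambda$, every budget with $\min\{T,\,R^*T+2\sqrt{\Lambda T}\}\le n\le T$ gives excess loss $O(\sqrt{\Lambda/T})$.*

For a fixed loss and range, this is the guarantee of Theorem 1, up to constants, with three changes: $R_T^*$ becomes $R^*$, the coefficients $\theta_t$ disappear, and $\log\mathcal N$ becomes $\log N$. If $N>\mathcal N$, one can first thin $\mathcal H$ to at most $\mathcal N$ elements, which raises $R^*$ by at most $2/T$.

Unlike IZOOM, GMAL may return a predictor outside the hull. Theorem 2 cannot hold otherwise.

**Proposition 1.** *For the logistic loss and every large $n$, there are a set of two hypotheses and two distributions with the following property. Every learner that uses $n$ labels and outputs an element of $\operatorname{conv}(\mathcal H)$ has, on one of the distributions, excess loss $\Omega(\log n/\sqrt n)$ with probability at least $5/16$. On both, GMAL with $T\ge n^{3/2}$ and fixed $\delta$ has excess loss $O(\log^2n/n)$ with probability at least $1-\delta$.*

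## 6. Optimality of the Guarantees

For a family $\mathcal P$ of problems $(\mathcal H,\mathcal D)$, let

$$
\mathfrak M_{n,T}(\mathcal P)=\inf\ \sup_{(\mathcal H,\mathcal D)\in\mathcal P}\big(\mathbb E\,R(\widehat h)-R^*\big),
$$

where the infimum is over $(n,T)$-learners that are given $\mathcal H$. Our lower bounds hold even if the learner knows the marginal distribution of $x$ and sees all $T$ inputs at once. We work with $N\ge n$. Some condition of this kind is natural, since small hulls admit faster rates already in passive aggregation (Tsybakov, 2003).

A *profile* $\mu$ is a finite list of scores $z_j\in\mathbb R$, widths $\omega_j>0$, and probabilities $\mu_j>0$ summing to one. Put

$$
U(\mu)=\sum_j\mu_j\omega_j\sigma(z_j),\qquad V(\mu)=\sum_j\mu_j\omega_j^2\sigma(z_j)^2.
$$

Let $\mathcal P(\mu,\rho,N)$ consist of the problems with $|\mathcal H|\le N$ whose input space splits into cells of probabilities $\mu_j$, with $\omega(x)=\omega_j$ and $|h^*(x)-z_j|\le\rho$ on cell $j$.

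**Theorem 3.** *Let $f$ be regular and let $\mu$ be a profile. For every small enough $\rho>0$, there is $n_0$ such that, whenever $N\ge n\ge n_0\log N$ and $T\ge n$,*

$$
\mathfrak M_{n,T}\big(\mathcal P(\mu,\rho,N)\big)\asymp U(\mu)\sqrt{\frac{\log N}{n}}+\sqrt{\frac{V(\mu)\log N}{T}}.
$$

*The implied constants are absolute. The upper bound is attained by GMAL. The lower bound holds already for problems in which $h^*$ minimizes $R$ over all functions.*

Misspecification therefore costs at most a constant factor, and the optimal ratio of active to passive labels is $U(\mu)^2/V(\mu)$. For instance, take the logistic loss, widths $M\ge2$, and scores uniform on the integers in $[-M/2,M/2]$. Then $U\asymp1$ and $V\asymp M$, so active learning saves a factor of order $M$.

We finally express the optimal rate through the best-in-class loss alone. For regular $f$, put

$$
q(z)=\frac{s(-z)}{s(z)+s(-z)},\qquad\Phi(z)=q(z)f(z)+(1-q(z))f(-z).
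$$

The score $z$ is optimal when the label is $+1$ with probability $q(z)$, and $\Phi(z)$ is the resulting loss. Define

$$
\Gamma(\beta)=\sup\big\{\mathbb E\,\sigma(Z):\ \mathbb E\,\Phi(Z)\le\beta\big\},
$$

where $Z$ ranges over real random variables with finite support. Let $\mathcal Q(\beta,M,N)$ consist of all problems with $|\mathcal H|\le N$, scores in $[-M,M]$, and $R^*\le\beta$.

**Theorem 4.** *Let $f$ be regular with $\inf f=0$, and let $0<\beta\le f(0)$. For every large enough $M$, there is $n_0$ such that, whenever $N\ge n\ge n_0\log N$ and $T\ge n/\Gamma(\beta)$,*

$$
\mathfrak M_{n,T}\big(\mathcal Q(\beta,M,N)\big)\asymp M\,\Gamma(\beta)\sqrt{\frac{\log N}{n}},\qquad
\mathfrak M_{n,n}\big(\mathcal Q(\beta,M,N)\big)\asymp M\sqrt{\frac{\beta\log N}{n}}.
$$

*The implied constants depend only on $f$. As $\beta\to0$, the ratio $\Gamma(\beta)^2/\beta$ of active to passive labels behaves as follows.*

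1. *It tends to $0$ for every such loss.*
2. *It has order $1/\log(1/\beta)$ for the logistic loss.*
3. *It has order $\beta^{\min\{1,1/k\}}$ if $s(u)\asymp u^{-k-1}$ as $u\to\infty$, for some $k>0$.*

## 7. Conclusion

Replacing the maximum disagreement by a geometric mean, and shrinking predictions accordingly, gives an active learner for convex hulls that needs no assumption on the labels and no disagreement coefficient. For regular losses and large hypothesis sets, its rate is optimal and improves on the optimal passive rate.

Our lower bounds do not cover losses with kinks, such as the hinge loss. Nor do they cover hulls of low dimension, where version-space methods or fast passive rates can do better. We have not evaluated GMAL experimentally.

## A. Proofs

### Proof of Lemma 1

Consider the correspondence

$$
u\mapsto\{z+2\omega r(a-b):\ a\in S(u),\ b\in S(-u)\},
$$

where $r$ depends continuously on $(\omega,a,b)$ through (2). It maps $[z-2\omega,z+2\omega]$ into itself. Each value is a continuous image of a compact rectangle, hence a nonempty compact interval. The graph is closed, because $\partial f$ is bounded and has a closed graph. Kakutani's fixed-point theorem gives a solution of (3).

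The tuples $(z,\omega,\widehat z,a,b)$ that satisfy (3) form a closed set with compact sections over $(z,\omega)$. The lexicographically smallest solution is therefore a Borel function of $(z,\omega)$.

If $\widehat z>0$, convexity gives $a\le b$, so $\widehat z\le z$. Likewise, $\widehat z<0$ implies $\widehat z\ge z$.

The left side of (4) equals $2\omega r\,g(g-a+b)$. This is $2\omega r\,ab$ both for $g=a$ and for $g=-b$. □

### Proof of Lemma 2

Put $\alpha_t=\lambda g_t/p_t$ if $Q_t=1$, and $\alpha_t=0$ otherwise. By (2), $|\alpha_t|\omega_t=Q_tr_t|g_t|\le1$. Fix $h\in\mathcal H$ and define

$$
X_t=\alpha_t\big(h(x_t)-z_t\big)-\alpha_t^2\omega_t^2/8.
$$

Hoeffding's lemma gives

$$
\log\sum_{h'}w_t(h')e^{\alpha_t(h'(x_t)-z_t)}\le\alpha_t^2\omega_t^2/8.
$$

Hence $X_t\le\log w_{t+1}(h)-\log w_t(h)$, and $\sum_{t\le\tau}X_t\le\log N$.

We have $|X_t|\le\frac98|\alpha_t|\omega_t\le\frac98$, and $e^u\le1+u+u^2$ for $u\le\frac98$. Since $\frac18+\frac{81}{64}\le2$, it follows that $\mathbb E_t[e^{-X_t}]\le e^{-Y_t(h)}$, where

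$$
\begin{aligned}
Y_t(h)&=\mathbb E_t\big[\alpha_t(h(x_t)-z_t)-2\alpha_t^2\omega_t^2\big]\\
&=\lambda\,\mathbb E_t\big[g_t(h(x_t)-z_t)-2\omega_tr_tg_t^2\big].
\end{aligned}
$$

The second line averages over $Q_t$. Points with $\omega_t=0$ contribute zero to both lines.

Thus $\exp\sum_{i\le t}(Y_i(h)-X_i)$ is a supermartingale. Apply Markov's inequality at the bounded stopping time $\tau$, and take a union bound over $\mathcal H$. With probability at least $1-\delta/2$, for all $h\in\mathcal H$,

$$
\sum_{t\le\tau}Y_t(h)\le\log N+\log(2N/\delta)=\Lambda.
$$

The left side is affine in $h$, so the inequality extends to $\operatorname{conv}(\mathcal H)$.

By (4), and because $y_tg_t=|g_t|\in S(y_t\widehat z_t)$,

$$
\begin{aligned}
g_t(h(x_t)-z_t)-2\omega_tr_tg_t^2&=g_t(h(x_t)-\widehat z_t)-2\omega_tr_ta_tb_t\\
&=f(y_t\widehat z_t)-f(y_th(x_t))+B_t(h)-2\omega_tr_ta_tb_t.
\end{aligned}
$$

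The predictor $\widehat h_t$ is determined by the past, so $\mathbb E_t[f(y_t\widehat z_t)]=R(\widehat h_t)$. This proves the first claim.

For the second claim, $\mathbb E_t[e^{Q_t}]\le\exp(2\,\mathbb E_t[p_t])$. By the same supermartingale argument, with probability at least $1-\delta/2$,

$$
\sum_{t\le\tau}Q_t\le2\sum_{t\le\tau}\mathbb E_t[p_t]+\log(2/\delta).
$$

The claim follows because $\log(2/\delta)\le n/2$. □

### Proof of Lemma 3

(1) Convexity gives $f(v-\gamma)\ge f(u)-a(v-\gamma-u)$. This rearranges to

$$
a\le\varphi(v)^2+B(v;u,a)/\gamma.
$$

Take square roots and use $b\le1$.

(2) The slope $s$ is nonnegative and strictly decreasing, hence positive. So $\sigma$ is continuously differentiable. Taking extrema over $[-M,M]$, we have

$$
|\sigma(u)-\sigma(v)|\le\max|\sigma'|\,|u-v|,\qquad B(v;u,s(u))\ge\tfrac12(\min f'')(u-v)^2.
$$

Any positive $K\ge2\max|\sigma'|^2/\min f''$ works.

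(3) Here $s(u)+s(-u)=1$, $\log s(-u)=-f(u)$ and $\log s(u)=-f(u)-u$. Therefore $B(v;u,s(u))$ is the Kullback–Leibler divergence $\mathrm{KL}(\mathrm{Ber}(s(u))\,\|\,\mathrm{Ber}(s(v)))$.

Let $e=(\sqrt{s(u)},\sqrt{s(-u)})$ and $e'=(\sqrt{s(v)},\sqrt{s(-v)})$, which are unit vectors. The divergence is at least the squared Hellinger distance $\|e-e'\|_2^2$. By the Cauchy–Schwarz inequality,

$$
\sigma(u)-\sigma(v)=\frac{e_2+e_2'}2(e_1-e_1')+\frac{e_1+e_1'}2(e_2-e_2')\le\|e-e'\|_2.\qquad\square
$$

### Proof of Theorem 2

We work on the event of Lemma 2. If $n$ labels are requested, then by (2),

$$
\frac\Lambda\lambda=\frac{\kappa^2n}\lambda\le\frac{4\kappa^2}\lambda\sum_{t\le\tau}\mathbb E_t[p_t]\le\sum_{t\le\tau}\mathbb E_t\big[4\kappa\omega_t\sqrt{a_tb_t}+4W\kappa^2\big].
$$

Otherwise $\tau=T$, and $\Lambda/\lambda=\tau\Lambda/(\lambda T)$. Also by (2),

$$
2\omega_tr_ta_tb_t\le2\kappa\omega_t\sqrt{a_tb_t}+2\lambda\omega_t^2a_tb_t. \tag{7}
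$$

Since $R$ is convex, Lemma 2 gives in both cases

$$
R(\widehat h)-R(h)\le\frac\Lambda{\lambda T}+4W\kappa^2+\frac1\tau\sum_{t\le\tau}\mathbb E_t\Big[6\kappa\omega_t\sqrt{a_tb_t}+2\lambda\omega_t^2a_tb_t-B_t(h)\Big]. \tag{8}
$$

Write $\varphi_t=\varphi(y_th(x_t))$ and $B_t=B_t(h)$. By Lemma 1, $|\widehat z_t|\le M$. Definition 1, with $u=y_t\widehat z_t$ and $v=y_th(x_t)$, gives

$$
\sqrt{a_tb_t}\le\varphi_t+\sqrt{KB_t}.
$$

(1) With the default step size, $\lambda\omega_t\le\kappa/2\le\kappa/(\sqrt{a_tb_t}+\kappa)$. The term $2\lambda\omega_t^2a_tb_t$ can then be dropped from (7) and (8). What remains in the brackets of (8) is at most

$$
6\kappa\omega_t\varphi_t+6\kappa W\sqrt{KB_t}-B_t\le6\kappa\omega_t\varphi_t+9KW^2\kappa^2.
$$

Since $\mathbb E_t[\omega_t\varphi_t]=U_\varphi(h)$ and $\Lambda/(\lambda T)=2W\kappa n/T$, we obtain (5).

(2) The condition on $\lambda$ gives

$$
2\lambda\omega_t^2a_tb_t\le4\lambda\omega_t^2\varphi_t^2+4\lambda W^2KB_t\le4\lambda\omega_t^2\varphi_t^2+B_t/2.
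$$

Moreover, $6\kappa W\sqrt{KB_t}-B_t/2\le18KW^2\kappa^2$. Substituting both bounds in (8) gives (6). □

### Proof of Corollary 1

For $\zeta\in[0,1]$, the predictor $(1+\zeta)h^*$ lies in $\operatorname{conv}(\mathcal H\cup2\mathcal H)$. For $v<0$, convexity gives $f(v)\ge s_0|v|$. Since $f$ is non-increasing and 1-Lipschitz, it follows that

$$
f((1+\zeta)v)\le(1+\zeta/s_0)f(v)\qquad\text{for all }v. \tag{9}
$$

Put $u_0=f(0)/2>0$, so that $f(u_0)\ge u_0$. Put $c=6W\kappa$, $v=yh^*(x)$ and $v'=(1+\zeta)v$, where $\zeta\in(0,1]$. Apply (5) to $(1+\zeta)h^*$, with the first envelope and $\gamma=\zeta u_0$:

$$
R(\widehat h)\le\mathbb E\big[f(v')+c\varphi(v')\big]+\frac{c^2}{4\gamma}+\frac{2W\kappa n}T+4W\kappa^2.
$$

If $v\ge u_0$, then $v'-\gamma\ge v$, so $\gamma\varphi(v')^2\le f(v)-f(v')$. Together with $c\varphi\le\gamma\varphi^2+c^2/(4\gamma)$, this gives

$$
f(v')+c\varphi(v')\le f(v)+c^2/(4\gamma).
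$$

The event $v<u_0$ has probability at most $\min\{1,R^*/u_0\}\le\sqrt{R^*/u_0}$. On it we use (9) and $\varphi\le1$. Altogether,

$$
R(\widehat h)-R^*\le\frac{\zeta R^*}{s_0}+c\sqrt{\frac{R^*}{u_0}}+\frac{c^2}{2\zeta u_0}+\frac{2W\kappa n}T+4W\kappa^2.
$$

Take $\zeta=\min\{1,c/\sqrt{R^*}\}$, with $\zeta=1$ if $R^*=0$. Then $\zeta R^*\le c\sqrt{R^*}$ and $c^2/\zeta\le c^2+c\sqrt{R^*}$, which proves the bound. The last statement follows by substitution, using $R^*\le f(-M)$ when $n=T$. □

### Proof of Proposition 1

Let $x$ be uniform on two points, let $L=\log n$, and let the hypotheses be $(L,2L)$ and $(2L,L)$. The hull consists of $h_u=(L(1+u),L(2-u))$ for $u\in[0,1]$.

For $\xi=\pm1$ and $\Delta=1/(8\sqrt n)$, let the label $-1$ have probability $\frac12+\xi\Delta$ at the first point and $\frac12-\xi\Delta$ at the second. Since $f(-z)=z+f(z)$, and $0\le f(z)\le1/n$ for $z\ge L$,

$$
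R(h_u)=\tfrac34L+\xi\Delta L\big(u-\tfrac12\big)+e_u,\qquad0\le e_u\le1/n.
$$

Each request contributes at most $4\Delta^2/(\frac14-\Delta^2)\le18\Delta^2$ to the divergence between the two laws of the transcript. By Pinsker's inequality, their total variation distance is at most $3/8$. So for one value of $\xi$, the learner has $\xi(u-\frac12)\ge0$ with probability at least $5/16$. Its excess loss is then at least $\Delta L/2-1/n$.

On the other hand, $W=L$ and $U_\sigma(h^*)\le Le^{-L/2}=L/\sqrt n$. Now apply (5) with $K=1$. □

### Proof of Theorem 3

We need a small set whose convex hull contains a product of Euclidean balls. The case $d=1$ of the next lemma is the classical embedding by random signs (Schechtman, 1981).

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. For all $m,d\ge1$, some set $\mathcal G=-\mathcal G\subseteq\{\pm1\}^{m\times d}$ with $|\mathcal G|\le C_0m2^d$ has a convex hull containing every matrix whose columns have Euclidean norm at most $1/32$.*

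*Proof.* Let $e$ be uniform on $\{\pm1\}^m$ and let $v$ be a unit vector. The variable $\langle e,v\rangle$ is symmetric, with second moment $1$ and fourth moment at most $3$. The Paley–Zygmund inequality gives $\mathbb P(\langle e,v\rangle\ge\frac12)\ge\frac3{32}$.

Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By the theorem of Vapnik and Chervonenkis (1971), some multiset $E$ of at most $C_0m$ sign vectors reproduces all their probabilities within $\frac1{32}$. For every $v\in\mathbb R^m$, the average of $|\langle e,v\rangle|$ over $e\in E$ is then at least $\|v\|_2/32$.

Let $\mathcal G=\{e\,e'^{\top}:e\in E,\ e'\in\{\pm1\}^d\}$. For a matrix $A$ with columns $A_l$,

$$
\max_{G\in\mathcal G}\langle G,A\rangle=\max_{e\in E}\sum_l|\langle e,A_l\rangle|\ge\frac1{32}\sum_l\|A_l\|_2.
$$

The right side is the support function of the product of balls, which proves the inclusion. □

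Write $U=U(\mu)$, $V=V(\mu)$ and $\sigma_j=\sigma(z_j)$.

**Upper bound.** Take $\rho\le1$ so small that $\sigma\le2\sigma_j$ within distance $\rho$ of each $z_j$. Then $U_\sigma(h^*)\le2U$ and $V_\sigma(h^*)\le4V$. We may use $W=\max_j\omega_j$ and $M=\max_j|z_j|+1+W$.

Run GMAL with $\delta=1/N$, so that $\Lambda\le4\log N$, and with $\lambda=\sqrt{\Lambda/(VT)}$. For large $n_0$, the conditions for (6) hold, and its last term is at most $U\kappa$. The failure event adds at most $2M/N\le U\kappa$ to the expectation. This gives the upper bound.

**Local estimates.** Let $\Sigma(u)=s(u)+s(-u)$. Then $q(1-q)=\sigma^2/\Sigma^2$, and $q'>0$ because $f''>0$. Put $c_j=\Sigma(z_j)q'(z_j)$.

Suppose the label is $+1$ with probability $q(z')$. The conditional loss of a score $u$ is convex in $u$, with derivative $\Sigma(u)(q(u)-q(z'))$, so it is minimized at $z'$. For $z'=z_j\pm\gamma$, its excess at $u=z_j$ is $(\frac12+o(1))c_j\gamma^2$ as $\gamma\to0$. The divergence between $\mathrm{Ber}(q(z_j+\gamma))$ and $\mathrm{Ber}(q(z_j-\gamma))$, in either order, is $(2+o(1))c_j^2\gamma^2/\sigma_j^2$. Hence, for all small $\gamma$:

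- (a) a score that is not strictly on the same side of $z_j$ as $z'$ has conditional excess loss at least $c_j\gamma^2/3$;
- (b) both divergences are at most $3c_j^2\gamma^2/\sigma_j^2$.

**Construction.** Let $d=\lfloor\frac13\log_2N\rfloor$. We use one of two choices of weights $\pi_j$, which sum to one, and numbers $\nu_j$:

- Case I, $T\ge nV/U^2$: take $\pi_j=\mu_j\omega_j\sigma_j/U$ and $\nu_j=n\pi_j$.
- Case II, $T<nV/U^2$: take $\pi_j=\mu_j\omega_j^2\sigma_j^2/V$ and $\nu_j=T\mu_j$.

Define

$$
m_j=\Big\lceil\frac{c_j\omega_j}{64\sigma_j}\sqrt{\frac{6\pi_j\nu_j}{d}}\Big\rceil,\qquad\gamma_j=\frac{\omega_j}{64}\sqrt{\frac{\pi_j}{m_j}},\qquad m=\sum_jm_j.
$$

In both cases $m_j=\Theta(\sqrt{n/d})$, with constants depending on $f$ and $\mu$. For large $n_0$, the ceiling therefore at most doubles its argument, $\gamma_j\le\rho$, and (a) and (b) hold at $\gamma_j$. Consequently,

$$
\frac{c_j^2\gamma_j^2}{\sigma_j^2\,d\,m_j}\le\frac1{6\nu_j},\qquad c_j\gamma_j^2\ge\frac{\omega_j\sigma_j}{128}\sqrt{\frac{d\pi_j}{6\nu_j}}. \tag{10}
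$$

Let $\mathcal X=[m]\times[d]$. Cell $j$ consists of $m_j$ rows, and each of its points has probability $\mu_j/(dm_j)$. For each $G\in\mathcal G$ from Lemma 4, let $\mathcal H$ contain the function equal to $z_j+\omega_jG_x/2$ on cell $j$. The width on that cell is $\omega_j$. Also $|\mathcal H|=O(\sqrt n\,N^{1/3})$, which is at most $N$ for large $n_0$.

For $\xi\in\{\pm1\}^{\mathcal X}$, let $h_\xi(x)=z_j+\gamma_j\xi_x$ on cell $j$. The matrix with entries $2\gamma_j\xi_x/\omega_j$ has column norms $\frac1{32}(\sum_j\pi_j)^{1/2}=\frac1{32}$. Hence $h_\xi\in\operatorname{conv}(\mathcal H)$.

Let $\mathcal D_\xi$ give $x$ the label $+1$ with probability $q(h_\xi(x))$. Then $h_\xi$ minimizes $R$ over all functions, and $(\mathcal H,\mathcal D_\xi)\in\mathcal P(\mu,\rho,N)$.

**Testing bound.** We follow Assouad's method (see Tsybakov, 2009). Fix a learner and draw $\xi$ uniformly. Let $n_j$ be the expected number of requests in cell $j$. Then $\sum_jn_j\le n$ and $n_j\le T\mu_j$.

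Let $P_\xi$ be the law of the transcript, and let $\xi^x$ be $\xi$ with coordinate $x$ flipped. The inputs and the learner's coins do not depend on $\xi$. For $x$ in cell $j$, the chain rule and (b) give

$$
\mathrm{KL}(P_\xi\,\|\,P_{\xi^x})\le\frac{3c_j^2\gamma_j^2}{\sigma_j^2}\,\mathbb E_\xi[\text{number of requests at }x].
$$

Let $\widehat\xi_x$ be the sign of $\widehat h(x)-z_j$, with ties broken arbitrarily. Pairing $\xi$ with $\xi^x$ shows that

$$
\mathbb P(\widehat\xi_x\ne\xi_x)\ge\tfrac12\big(1-\mathbb E\,\mathrm{TV}(P_\xi,P_{\xi^x})\big).
$$

By Pinsker's and Jensen's inequalities and the first part of (10), the average of this probability over the $dm_j$ points of cell $j$ is at least $\frac12\big(1-\frac12\sqrt{n_j/\nu_j}\big)_+$.

Now apply (a) and the second part of (10), and then drop the positive part. The expected excess loss is at least

$$
\frac{\sqrt d}{768\sqrt6}\sum_j\mu_j\omega_j\sigma_j\sqrt{\frac{\pi_j}{\nu_j}}\Big(1-\frac12\sqrt{\frac{n_j}{\nu_j}}\Big).
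$$

In Case I, the sum equals $\frac U{\sqrt n}\big(1-\frac12\sum_j\sqrt{\pi_jn_j/n}\big)$. By the Cauchy–Schwarz inequality, this is at least $U/(2\sqrt n)$. In Case II, $n_j\le\nu_j$, so the sum is at least $\frac12\sqrt{V/T}$.

In each case we have obtained the larger of the two terms in the theorem. Since $d\ge\frac14\log_2N$ for large $N$, the lower bound follows. □

### Proof of Theorem 4

**Properties of $\Phi$ and $\Gamma$.** The function $\Phi$ is even and positive. It is at most $f(0)$, being a minimal conditional loss. For $z\ge0$, we have $s(z)/2\le1-q(z)\le s(z)/s_0$ and $0\le f(-z)-f(z)\le2z$. Therefore

$$
f(z)\le\Phi(z)\le f(z)+\frac{2z\,s(z)}{s_0},\qquad\Phi(z)\ge\tfrac12\sigma(z)^2f(-z). \tag{11}
$$

Since $z\,s(z)\le2f(z/2)$, we get $\Phi(z)\to0$ as $z\to\infty$. So $\Gamma$ is defined and positive on $(0,\infty)$. It is non-decreasing, and it is concave because distributions can be mixed. A supporting line at $\beta$ gives $A_0,A_1\ge0$ with

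$$
A_0+A_1\beta=\Gamma(\beta),\qquad\sigma(z)\le\Gamma(\Phi(z))\le A_0+A_1\Phi(z). \tag{12}
$$

**A scaling inequality.** Let $0\le\epsilon\le s_0/4$, $\zeta=4\epsilon/s_0$ and $v'=(1+\zeta)v$. We claim that

$$
f(v')+\epsilon\,\Phi(v')\le(1+5\epsilon/s_0^2)f(v)\qquad\text{for all }v. \tag{13}
$$

For $v<0$, this follows from (9) and $\Phi\le f(0)\le f(v)$. For $v\ge0$, convexity and $v'\le2v$ give

$$
f(v)-f(v')\ge\zeta v\,s(v')\ge2\epsilon v's(v')/s_0.
$$

By (11), the left side of (13) is then at most $f(v)+\epsilon f(v')\le(1+\epsilon)f(v)$.

**Upper bounds.** Run GMAL on $\mathcal H\cup2\mathcal H$, with $W=4M$ and $\delta=1/N$, and use the envelope $\sigma$. For large $n_0$, the terms of order $\kappa^2$ and the failure event are negligible. The values of $\epsilon$ and $\lambda$ used below are then also admissible.

For the active bound, put $c=6W\kappa$ and $\epsilon=cA_1$. Apply (5) to $(1+\zeta)h^*$, followed by (12) and (13). Apart from the negligible terms, the excess loss is at most

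$$
cA_0+\frac{5cA_1\beta}{s_0^2}+\frac{2W\kappa n}T\le\Big(\frac{30}{s_0^2}+2\Big)W\kappa\,\Gamma(\beta).
$$

For the passive bound, use (6) with $T=n$ and $\lambda=\kappa/(W\sqrt\beta)$. We have $6\kappa W\sigma\le\lambda W^2\sigma^2+9\kappa^2/\lambda$, and (11) gives $\sigma^2\le2\Phi/f(0)$. Apply (13) with $\epsilon=10\lambda W^2/f(0)$. The excess loss is at most

$$
5\epsilon\beta/s_0^2+10\kappa^2/\lambda=O(W\kappa\sqrt\beta),
$$

again apart from the negligible terms.

**Lower bounds.** Let $Z$ have finite support and satisfy $\mathbb E\,\Phi(Z)\le\beta/2$, and let $M\ge2\max|Z|$. Use the construction of Theorem 3 with scores distributed as $Z$ and all widths equal to $M$. Its hypotheses are bounded by $M$. By continuity, $R^*=\mathbb E\,\Phi(h_\xi(x))\le\beta$ for small $\rho$. These problems therefore lie in $\mathcal Q(\beta,M,N)$.

For the active bound, choose $Z$ with $\mathbb E\,\sigma(Z)\ge\frac12\Gamma(\beta/2)\ge\frac14\Gamma(\beta)$. Then $U\ge M\Gamma(\beta)/4$.

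For the passive bound, let $Z=0$ with probability $\beta/(4f(0))$. Otherwise let $Z$ equal a score at which $\Phi\le\beta/4$. Then $V\ge M^2s_0^2\beta/(4f(0))$.

**Size of $\Gamma$.** Fix $L>0$ and split $\mathbb E\,\sigma(Z)$ according to whether $|Z|\le L$. By (11), $\sigma\le1$, and the inequalities of Markov and Jensen,

$$
\Gamma(\beta)\le\frac\beta{f(L)}+\sqrt{\frac{2\beta}{f(-L)}}. \tag{14}
$$

Since $f(-L)\ge s_0L$ and $L$ is arbitrary, $\Gamma(\beta)=o(\sqrt\beta)$.

For the logistic loss, $f(L)\ge e^{-L}/2$ and $f(-L)\ge L$. Taking $L=\frac14\log(1/\beta)$ in (14) gives

$$
\Gamma(\beta)\le2\beta^{3/4}+\sqrt{8\beta/\log(1/\beta)}.
$$

Conversely, $\Phi(z)$ is the binary entropy of $a=s(z)$, and $\sigma(z)=\sqrt{a(1-a)}$. The solution $a\le\frac12$ of $\Phi=\beta$ has order $\beta/\log(1/\beta)$. A constant $Z$ thus gives $\Gamma(\beta)^2\asymp\beta/\log(1/\beta)$.

Finally, suppose $s(u)\asymp u^{-k-1}$. By (11), $\Phi(z)\asymp(1+|z|)^{-k}$, so $\sigma\asymp\Phi^{(k+1)/(2k)}$. For $k\ge1$, Jensen's inequality and a constant $Z$ give $\Gamma(\beta)\asymp\beta^{(k+1)/(2k)}$. For $k\le1$, we have $\sigma=O(\Phi)$, so $\Gamma(\beta)=O(\beta)$. Concavity and $\Gamma(f(0))\ge s_0$ give the matching bound $\Gamma(\beta)\ge s_0\beta/f(0)$. □
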